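# A Differential Fixed-Point Algorithm for Exact Partial Separation of Full-Rank FIR Mixtures and Identification of Generic Underdetermined Ones

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper deals with finite impulse response (FIR) mixtures of order $Q$ in which $P$ sensors observe $\check N$ nonstationary sources and any number of stationary noise sources. Thomas, Deville and Hosseini proved global cubic convergence of differential FastICA under conditions which require positive differential powers and, for $Q\ge1$, force $\check N<P$. We construct a differential fixed-point algorithm which converges cubically, from almost every initial vector, to the exact mixing filters in two wider situations. The first is every mixture whose transfer matrix has full column rank as a polynomial matrix. This includes $\check N=P$, and exact partial separation by FIR filters follows. The second is generic propagation and coloration filters of prescribed orders, with $P\ge2$, propagation order at least one, and $\check N\le P^2Q+P(P+1)/2-1$. This bound is exact for the method. We assume exact cumulants, independent innovations and nonzero differential kurtoses. No condition is set on the differential powers.

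## I. INTRODUCTION

In convolutive blind source separation (BSS), unknown sources are to be recovered from $P$ filtered mixtures. Let each source of interest be $s_q=f_q*u_q$, where $u_q$ is its innovation process and $f_q$ its coloration filter, and let it reach the sensors through a vector propagation filter $\mathbf a_q$. With $\mathbf h_q=\mathbf a_q*f_q$, the observations are

$$\mathbf x(n)=\sum_{q=1}^{\check N}\sum_{t=0}^{Q}\mathbf h_q(t)u_q(n-t)+\mathbf b(n),\tag{1}$$

where $\mathbf b$ gathers the stationary noise sources. Differential BSS [2] cancels $\mathbf b$ by subtracting statistics taken at two times. Its aim is partial separation: each output should contain a single source of interest, plus noise.

Thomas, Deville and Hosseini [1] combined this concept with FastICA [3]. Their convergence proof for convolutive mixtures needs positive differential powers and extraction filters of length $L$ such that $PL\ge\check N(Q+L)$ [1, eq. (73)]. For $Q\ge1$ this excludes $\check N=P$, a case for which they only give an approximate argument.

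Other works address parts of the problem. For instantaneous mixtures, [4] runs a fixed-point iteration with an indefinite metric, and [5] cancels stationary noise with covariance differences. Algebraic identification of FIR systems from cumulants is classical [6]–[8]. The closest work is that of Van Eeghem, Sørensen and De Lathauwer [9], who give a checkable uniqueness condition and two subspace algorithms for underdetermined FIR systems. For tensors without convolutive structure, the FOOBI method [10] searches for rank-one matrices in a subspace, and generic guarantees were proved in [11], [12].

We obtain exact, global and cubic convergence for every full-rank FIR mixture. We also obtain it for generic filters, with $P\ge2$ and propagation order at least one, whenever

$$\check N\le D-1,\qquad D=P^2Q+\frac{P(P+1)}2.\tag{2}$$

To our knowledge, no polynomial-time method was previously proved to reach (2). When $\check N>P$, the result concerns identification of the filters, since linear filters can then no longer separate all sources.

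Several ingredients are borrowed. The removal of delays adapts the second-order subspace method [13], based on minimal polynomial bases [14], to products of observations. The search for rank-one matrices follows [10], [11] and the higher-degree variants discussed in [12]. Multiplication matrices and Hermite's trace form are classical [15], and the final recursion is that of [3]. Our contribution is the exact reduction which combines them, and the proof that it succeeds in the above two situations.

Section II builds the method and proves its convergence under two rank conditions. Section III establishes these conditions. Section IV compares source bounds, and Section V concludes.

## II. PROPOSED DIFFERENTIAL METHOD FOR CONVOLUTIVE MIXTURES

### A. Model and Objective

All signals and filters are real. Using the delay indeterminacy, we take $\mathbf h_q(0)\ne0$. We denote the order of $\mathbf h_q$ by $Q_q$, with $Q=\max_qQ_q$, and taps outside $[0,Q_q]$ are zero. We set

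$$\hat{\mathbf h}_q(z)=\sum_t\mathbf h_q(t)z^t,\qquad \mathbf H(z)=[\hat{\mathbf h}_1(z),\dots,\hat{\mathbf h}_{\check N}(z)].$$

The symbol $\mathbf h_q$ also denotes the vector of stacked taps, of dimension $M=P(Q+1)$.

Two times $n_1,n_2$ are given, and the following assumptions hold throughout.

- The variables $u_q(n)$ are independent over $q$ and $n$, and independent of $\mathbf b$. All signals are zero-mean, with finite fourth moments.
- The nonnormalized kurtosis of $u_q$ is constant on each interval $[n_i-Q,n_i]$, and $\alpha_q=\mathrm{kurt}_{u_q}(n_2)-\mathrm{kurt}_{u_q}(n_1)$ is nonzero.
- The fourth-order cumulants of $\mathbf b$ are unchanged by a time shift of $n_2-n_1$.

We seek the filters $\mathbf h_q$ up to permutation and scale. Let $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^M$ be their delayed versions which fit in $[0,Q]$, i.e., $\mathbf h_q(\cdot-d)$ with $0\le d\le Q-Q_q$, scaled to unit norm. Put $\mathbf G_i=\mathbf g_i\mathbf g_i^T$. If all orders are equal, then $m=\check N$.

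### B. Exact Removal of the Delays

Consider the triples $\mu=(p,p',\tau)$ with $1\le p,p'\le P$, $0\le\tau\le Q$, and $p\le p'$ when $\tau=0$. There are $D$ of them. Let $\mathbf X$ be a symmetric matrix with $P\times P$ blocks $\mathbf X(t,t')$, $t,t'\ge0$, which vanish for $|t-t'|>Q$ and of which finitely many are nonzero. We define $\boldsymbol\phi_z(\mathbf X)\in\mathbb C^D$ by

$$[\boldsymbol\phi_z(\mathbf X)]_{(p,p',\tau)}=\sum_{t\ge0}z^tX_{pp'}(t,t+\tau).\tag{3}$$

This polynomial vector determines $\mathbf X$. Its degree is at most $Q$ if $\mathbf X$ is $M\times M$. Delaying a filter $\mathbf h$ by $d$ samples multiplies $\boldsymbol\phi_z(\mathbf h\mathbf h^T)$ by $z^d$. Let $\boldsymbol\Phi(z)$ be the $D\times\check N$ matrix with columns $\boldsymbol\phi_z(\mathbf h_q\mathbf h_q^T)$.

For $\mu=(p,p',\tau)$ and $\nu=(l,l',\sigma)$, define the observable quantity

$$C_{\mu\nu}(z)=\sum_{k=-Q}^{Q}z^k\,\mathrm{Dcum}\big(x_p(n+k),x_{p'}(n+k+\tau),x_l(n),x_{l'}(n+\sigma)\big),\tag{4}$$

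where Dcum is the cumulant at $n=n_2$ minus the cumulant at $n=n_1$. The noise cancels. By multilinearity and independence, the coefficient of $z^k$ is

$$\sum_q\alpha_q\sum_{d=0}^Qh_{pq}(d+k)\,h_{p'q}(d+k+\tau)\,h_{lq}(d)\,h_{l'q}(d+\sigma).$$

Writing $z^k=z^{d+k}z^{-d}$ gives

$$\mathbf C(z)=\boldsymbol\Phi(z)\,\mathrm{diag}(\alpha_q)\,\boldsymbol\Phi(1/z)^T.\tag{5}$$

Let $\bar{\boldsymbol\Phi}$ be built like $\boldsymbol\Phi$ from the reversed filters $\mathbf h_q(Q_q-t)$.

**Condition C1.** The matrix $\boldsymbol\Phi(z)$ has full column rank for every $z\in\mathbb C$, and so has $\bar{\boldsymbol\Phi}(0)$.

Choose any $DQ+1$ distinct nonzero complex numbers $z_j$. Let $\mathcal S$ be the space of real symmetric $M\times M$ matrices $\mathbf X$ such that

$$\boldsymbol\phi_{z_j}(\mathbf X)\in\operatorname{range}\mathbf C(z_j)\quad\text{for all }j.\tag{6}$$

**Lemma 1.** *Under C1, the matrices $\mathbf G_1,\dots,\mathbf G_m$ form a basis of $\mathcal S$.*

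*Proof.* By (5), $\mathbf C(z)$ and $\boldsymbol\Phi(z)$ have the same range for $z\ne0$. Each $\boldsymbol\phi_z(\mathbf G_i)$ is proportional to $z^d$ times column $q$ of $\boldsymbol\Phi(z)$, and the pairs $(q,d)$ are distinct. The $\mathbf G_i$ therefore belong to $\mathcal S$ and are linearly independent.

Conversely, let $\mathbf X\in\mathcal S$. The minors of order $\check N+1$ of $[\boldsymbol\Phi(z),\boldsymbol\phi_z(\mathbf X)]$, if there are any, have degree at most $DQ$ and vanish at all $z_j$. They thus vanish identically, so that

$$\boldsymbol\phi_z(\mathbf X)=\boldsymbol\Phi(z)\mathbf c(z)$$

for a unique real rational vector $\mathbf c$. At each $z\in\mathbb C$, some maximal minor of $\boldsymbol\Phi$ is nonzero. By Cramer's rule $\mathbf c$ has no pole, so its entries are polynomials $\sum_{d\ge0}c_{qd}z^d$. Since (3) determines the matrix,

$$\mathbf X(t,t')=\sum_{q}\sum_{d\ge0}c_{qd}\,\mathbf h_q(t-d)\mathbf h_q(t'-d)^T\qquad(t,t'\ge0),$$

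where $\mathbf X$ is extended by zeros.

Suppose $\mathbf X\neq0$, and let $e$ be the largest value of $d+Q_q$ with $c_{qd}\ne0$. Taking terms with negative indices to be zero, we have

$$\mathbf X(e,e-\tau)=\sum_qc_{q,e-Q_q}\,\mathbf h_q(Q_q)\mathbf h_q(Q_q-\tau)^T,\qquad0\le\tau\le Q.$$

These blocks form a nontrivial combination of the columns of $\bar{\boldsymbol\Phi}(0)$, so they are not all zero. Hence $e\le Q$, and only delays $d\le Q-Q_q$ occur. ∎

Under C1, $\check N=\operatorname{rank}\mathbf C(1)$ need not be known in advance. An upper bound on $Q$ is also sufficient. Indeed, if (4) is computed with that bound, the equality of ranges shows that $Q$ is the largest lag $\tau$ of a nonzero row of $\mathbf C(1)$.

### C. New Criterion Based on a Sphering without Powers

Fix $r\in\{4,6\}$. Let $\mathcal K$ be the space of fully symmetric tensors $\mathcal W$ of order $r$ on $\mathbb R^M$ whose matrix slices $\mathcal W(\cdot,\cdot,i_3,\dots,i_r)$ all lie in $\operatorname{span}\{\mathbf G_i\}$. By Lemma 1, it is obtained from $\mathcal S$ by solving linear equations. In particular, $r=6$ involves no sixth-order statistics. This space contains the $m$ independent tensors $\mathbf g_i^{\otimes r}$.

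**Condition C2.** $\dim\mathcal K=m$.

Assume C1 and C2. Contracting the last $r-2$ indices in pairs sends $\mathbf g_i^{\otimes r}$ to $\mathbf G_i$, and is thus a bijection from $\mathcal K$ to $\mathcal S$. Denote its inverse by $\mathbf X\mapsto\mathcal W_{\mathbf X}$.

Let $\mathbf E_1,\dots,\mathbf E_m$ be a basis of $\mathcal S$ which is orthonormal for the Frobenius product. Consider the operator on $\mathcal S$ which maps $\mathbf X$ to the contraction of $\mathcal W_{\mathbf X}$ with $\mathbf E_k$ on indices 3 and 4 and, if $r=6$, with the identity on indices 5 and 6. It maps $\mathbf G_i$ to $\gamma_{ki}\mathbf G_i$, where $\gamma_{ki}=\langle\mathbf E_k,\mathbf G_i\rangle$. Its matrix in the chosen basis is therefore

$$\mathbf L_k=\boldsymbol\Gamma\,\mathrm{diag}(\gamma_{k1},\dots,\gamma_{km})\,\boldsymbol\Gamma^{-1},\qquad\boldsymbol\Gamma=[\gamma_{ki}].\tag{7}$$

The $\mathbf L_k$ are computable, although $\boldsymbol\Gamma$ is unknown. Equation (7) gives

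$$\mathbf R=[\operatorname{tr}(\mathbf L_k\mathbf L_l)]_{k,l}=\boldsymbol\Gamma\boldsymbol\Gamma^T.\tag{8}$$

This matrix is positive definite whatever the differential powers, and it replaces the differential correlation matrix of [1]. With $\mathbf B=\mathbf R^{-1/2}$, the matrix $\mathbf U=\mathbf B\boldsymbol\Gamma$ is orthogonal. For $\mathbf w\in\mathbb R^m$ and $\mathbf v=\mathbf U^T\mathbf w$, we obtain

$$\mathbf N(\mathbf w):=\mathbf B\Big(\sum_k(\mathbf B\mathbf w)_k\mathbf L_k\Big)\mathbf B^{-1}=\mathbf U\,\mathrm{diag}(\mathbf v)\,\mathbf U^T,\tag{9}$$

$$\mathbf Y(\mathbf w):=\sum_k(\mathbf B^{-1}\mathbf w)_k\mathbf E_k=\sum_iv_i\mathbf G_i.\tag{10}$$

The criterion $\operatorname{tr}\mathbf N(\mathbf w)^4=\sum_iv_i^4$ is thus exactly the kurtotic criterion of a sphered, determined, instantaneous mixture with unit kurtoses. Its gradient is $4\mathbf N(\mathbf w)^2\mathbf w$.

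### D. Summary of Proposed Method

Step 1) Compute $\mathbf C(z_j)$ by (4), and solve (6) to get $\mathcal S$.

Step 2) Compute $\mathcal K$, the matrices $\mathbf L_k$, and $\mathbf B$.

Step 3) Draw a unit vector $\mathbf w$ uniformly in the orthogonal complement of the limits already found, and iterate

$$\mathbf w\leftarrow\frac{\mathbf N(\mathbf w)^2\mathbf w}{\|\mathbf N(\mathbf w)^2\mathbf w\|}.\tag{11}$$

Keep the eigenvector of the limiting $\mathbf Y(\mathbf w)$ whose eigenvalue has the largest modulus.

Step 4) After $m$ runs of Step 3), remove the initial zero taps of the resulting filters. Keep one copy of each filter up to sign.

Steps 1) and 2) and each update consist of linear algebra in dimensions polynomial in $M$. By (9), a symmetric eigendecomposition could also replace Step 3).

### E. Convergence Proof

**Theorem 1.** *Assume the model of Section II-A, exact cumulants, C1 and C2. For every initial vector outside a finite union of hyperplanes, the iterates $\mathbf w_k$ of (11) converge, and $\mathbf Y(\mathbf w_k)\to\pm\mathbf G_j$ for some $j$. The distance from $\mathbf G_j$ to the line spanned by $\mathbf Y(\mathbf w_k)$ is at most $\epsilon_k$, where*

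$$\epsilon_{k+1}\le\epsilon_k^3,\qquad\epsilon_k\le m\rho^{3^k},$$

*and $\rho<1$ depends on the initial vector. For a uniform initial vector and $\delta,\varepsilon\in(0,1)$, with probability at least $1-\delta$ we have $\epsilon_k\le\varepsilon$ as soon as*

$$3^k\ge m^2\delta^{-1}\ln(m/\varepsilon).$$

*With probability one, the complete method returns all filters $\mathbf h_q$ up to permutation and scale.*

*Proof.* By (9), the update is $v_i\leftarrow v_i^3$, followed by normalization. Outside the hyperplanes $v_i=\pm v_l$, a single index $j$ maximizes $|v_j(0)|$. Set

$$\rho=\max_{i\ne j}\left|\frac{v_i(0)}{v_j(0)}\right|,\qquad\epsilon_k=\sum_{i\ne j}\left|\frac{v_i(k)}{v_j(k)}\right|,$$

with $\rho=0$ if $m=1$. Each ratio is cubed at every step, which proves both inequalities. The sign of $v_j$ is preserved, so $\mathbf v$ converges. Equation (10) and $\|\mathbf G_i\|=1$ give the claims on $\mathbf Y$.

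For a uniform initial vector, the polar angle of each pair $(v_i,v_l)$ is uniform. For $0<\eta<1$, the ratio of the smaller modulus to the larger one thus exceeds $1-\eta$ with probability

$$1-\frac4\pi\arctan(1-\eta)\le\eta,$$

by concavity of the arctangent on $[0,1]$. A union bound gives $\rho\le1-\delta/m^2$ with probability at least $1-\delta$. In that case $\epsilon_k\le m\exp(-3^k\delta/m^2)$.

Finally, orthogonality to the previous limits means that the corresponding $v_i$ are zero, and they remain zero. Each run therefore finds a new $\pm\mathbf g_j$ almost surely. No two filters $\mathbf h_q$ are proportional, by C1, so Step 4) retains one filter per source. ∎

## III. MIXTURES COVERED BY THE METHOD

### A. Full-Rank Mixtures

**Theorem 2.** *Suppose that $\mathbf H(z)$ has rank $\check N$ for at least one $z$. Then C1 and C2 hold, for $r=4$ and for $r=6$, so Theorem 1 applies. The identified filters yield an exact partial separation by FIR filters of order at most $(\check N-1)Q$.*

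*Proof.* For a filter $\mathbf h$, the blocks of $\boldsymbol\phi_z(\mathbf h\mathbf h^T)$ are $\boldsymbol\Psi_\tau=\sum_tz^t\mathbf h(t)\mathbf h(t+\tau)^T$. For $y\neq0$, expansion gives

$$\hat{\mathbf h}(z/y)\hat{\mathbf h}(y)^T=\boldsymbol\Psi_0+\sum_{\tau=1}^Q\big[y^\tau\boldsymbol\Psi_\tau+(z/y)^\tau\boldsymbol\Psi_\tau^T\big].$$

Hence $\boldsymbol\Phi(z)\mathbf c=0$ implies $\mathbf H(z/y)\,\mathrm{diag}(\mathbf c)\,\mathbf H(y)^T=0$. For all but finitely many $y$, $\mathbf H(y)$ has full column rank, so $c_q\hat{\mathbf h}_q(z/y)=0$ for all $q$. If $z\ne0$, the vector $\hat{\mathbf h}_q(z/y)$ vanishes for only finitely many $y$. If $z=0$, it equals $\mathbf h_q(0)\ne0$. In both cases $\mathbf c=0$. The reversed filters $z^{Q_q}\hat{\mathbf h}_q(1/z)$ satisfy the same hypotheses, which completes C1.

The $\mathbf g_i$ are linearly independent, since a relation between them is a polynomial relation between the columns of $\mathbf H$. Complete them to a basis of $\mathbb R^M$. In this basis, an entry of a tensor of $\mathcal K$ vanishes unless its first two indices are equal and at most $m$. By symmetry, all its indices must then be equal. This proves C2.

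Finally, select a set $J$ of $\check N$ sensors such that $\det\mathbf H_J(z)\not\equiv0$, and apply the filter $\operatorname{adj}\mathbf H_J(z)$ to them. Output $q$ is $u_q$ filtered by $\det\mathbf H_J(z)$, plus filtered noise. ∎

The theorem allows unequal orders, common zeros, and zeros on the unit circle. Its hypothesis is also necessary for partial separation by FIR or rational filters. Indeed, if $\mathbf W(z)\mathbf H(z)$ is diagonal with nonzero diagonal entries, then $\mathbf H$ has full column rank.

### B. More Nonstationary Sources Than Sensors

We now prescribe the order $Q_a$ of the propagation filters and the order $Q_f\geq0$ of the coloration filters, so that $Q=Q_a+Q_f$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the coefficients of all $\mathbf a_q$ and $f_q$. It then holds for Lebesgue-almost all real filters.

**Theorem 3.** *Let $P\ge2$ and $Q_a\ge1$.*

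1. *If $\check N\le P^2Q+P(P+1)/2-1$, then C1 and C2 hold generically with $r=6$, so Theorem 1 applies. If $Q_a\ge2$, one may take $r=4$.*
2. *If $\check N\ge P^2Q+P(P+1)/2$, then, for fixed $\alpha_q$ and $z_j$, all matrices $\mathbf C(z_j)$ are generically invertible. Condition (6) is then void.*

*Proof.* Generic filters have $\mathbf h_q(0)\neq0$ and $Q_q=Q$, so the $\mathbf g_i$ are the normalized $\mathbf h_q$. Appendix A proves C1 and part 2. Appendix B proves C2. ∎

Part 2 locates the limit of this method. It is not a limit of identifiability.

## IV. COMPARISON OF SOURCE BOUNDS

A classical way to avoid the delays is to use only the cumulants with extreme lag $Q$. They form the tensor

$$\sum_q\alpha_q\,\mathbf h_q(0)\otimes\mathbf h_q\otimes\mathbf h_q\otimes\mathbf h_q(Q).$$

For the generic mixtures of Theorem 3, part 1, unfolding this tensor reveals the span of the $P\times M$ matrices $\mathbf h_q(0)\mathbf h_q^T$. By [12, Cor. 2.6], up to $(P-1)(M-2)/2$ generic rank-one matrices of this size can be recovered from their span. Even if that guarantee is granted for these structured matrices, (2) is larger, by a factor which tends to $2P/(P-1)$ as $Q$ grows.

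Bound (2) also goes beyond the range in which this span isolates the filters. Requiring $\mathbf g(0)\mathbf g^T$ to lie in the span imposes $D-\check N$ homogeneous equations on $\mathbf g\in\mathbb C^M$. If $\check N>D-M+1$, there are at most $M-2$ equations. Each true filter then belongs to a continuum of nonproportional complex solutions.

| $P$ | $Q$ | Convergence proof of [1], at most | $(P-1)(M-2)/2$ | Ceiling $D-M+1$ of the extreme-lag span | Theorem 3 |
|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 4 | **6** |
| 2 | 10 | 1 | 10 | 22 | **42** |
| 4 | 10 | 3 | 63 | 127 | **169** |
| 2 | 74 | 1 | 74 | 150 | **298** |

The last row uses the orders $Q_a=64$ and $Q_f=10$ of the convolutive experiment of [1].

## V. CONCLUSION

We have extended the global cubic convergence of differential fixed-point BSS to all full-rank FIR mixtures, and to generic convolutive mixtures with up to $P^2Q+P(P+1)/2-1$ nonstationary sources. The filters are recovered exactly, without any assumption on differential powers. As in [1], the analysis is for exact statistics. The preprocessing has polynomial size but is much heavier than the sphering of [1], and its finite-sample behavior has not been analyzed or tested here.

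## APPENDIX A
## GENERIC RANK AT ALL FREQUENCIES

We work with complex parameters $\theta=(\mathbf a,f)$ and put $\mathbf h=\mathbf a*f$ and $\boldsymbol\psi(\theta,z)=\boldsymbol\phi_z(\mathbf h\mathbf h^T)$. The degree of $\boldsymbol\psi$ in $\theta$ is four. Note that $D\ge7$.

**Fact 1.** *For each $z\in\mathbb C$, the vectors $\boldsymbol\psi(\theta,z)$ span $\mathbb C^D$.*

The map $\boldsymbol\phi_z$ is onto, as matrices supported in the first block row and column show. It is therefore enough to prove that the $\mathbf h\mathbf h^T$ span all symmetric matrices.

Encode $\mathbf X$ as $\mathbf Z(y,y')=\sum_{t,t'}\mathbf X(t,t')y^ty'^{t'}$. Let $\mathcal Y_k$ be the space of matrix polynomials of degree at most $k$ in each variable such that $\mathbf Z(y,y')=\mathbf Z(y',y)^T$. The products $\hat{\mathbf a}(y)\hat{\mathbf a}(y')^T$ span $\mathcal Y_{Q_a}$. Each linear factor $c+c'y$ of $\hat f$ multiplies them by $c^2+cc'(y+y')+c'^2yy'$. By induction on $Q_f$, it suffices to show that

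$$\mathcal Y_{k+1}=\mathcal Y_k+(y+y')\mathcal Y_k+yy'\mathcal Y_k\qquad(k\ge1).$$

Every monomial $y^iy'^j$ with $i,j\le k+1$ is a combination of $1$, $y+y'$ and $yy'$ with coefficients of degree at most $k$ in each variable. This is clear if $i,j\le k$ or $i,j\ge1$. The two remaining cases follow from

$$y^{k+1}=(y+y')y^k-yy'\,y^{k-1}$$

and its mirror image. Applying this entrywise and symmetrizing proves Fact 1.

**Fact 2.** *If $z\ne0$ and $\mathbf h\ne0$, then $\boldsymbol\psi(\theta,z)\ne0$.*

Indeed, let $t_0$ and $t_1$ be the first and last nonzero taps. The block with lag $t_1-t_0$ is $z^{t_0}\mathbf h(t_0)\mathbf h(t_1)^T\ne0$.

Now let

$$\Delta(\theta_1,\dots,\theta_D,z)=\det[\boldsymbol\psi(\theta_1,z),\dots,\boldsymbol\psi(\theta_D,z)].$$

By Fact 1, $\Delta(\cdot,z)$ is a nonzero polynomial for each $z$. Let $\pi_1,\dots,\pi_D$ be the maximal minors of the first $D-1$ columns. We claim that they have no common irreducible factor $g$ which involves $z$.

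Such a factor would divide $\Delta$, by Laplace expansion. Let $J\subset\{1,\dots,D-1\}$ be the set of indices $j$ such that $g$ involves $\theta_j$. There are three cases.

- If $J$ is empty, then $g$ is proportional to $z-z_0$. This gives $\Delta(\cdot,z_0)\equiv0$, a contradiction.
- If $J=\{j\}$, then the irreducible polynomial $g$ involves both $z$ and $\theta_j$. It thus does not divide the product of $z$ and the first entry of $\mathbf h(\theta_j)$. By the Nullstellensatz, $g$ has a zero with $z\ne0$ and $\mathbf h(\theta_j)\ne0$. At this zero, column $j$ is nonzero by Fact 2, and Fact 1 lets us choose the other columns so as to obtain a basis. Then $g=0$ and $\Delta\ne0$, a contradiction.
- If $2\le|J|\le D-1$, we use that permuting the $\theta_j$ changes $\Delta$ only by a sign. For every subset of $\{1,\dots,D\}$ of size $|J|$, $\Delta$ therefore has an irreducible factor which involves exactly the $\theta_j$ of that subset. These factors are pairwise nonproportional, and $\binom{D-1}{|J|-1}\ge D-1\ge6$ of them involve $\theta_1$. But $\Delta$ has degree four in $\theta_1$, a contradiction.

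By Gauss's lemma, the $\pi_i$ are thus coprime as polynomials in $z$ over $\mathbb C(\theta_1,\dots,\theta_{D-1})$. Clearing denominators in a Bézout identity gives polynomials $\beta_i$ and $\beta\not\equiv0$ such that

$$\sum_i\beta_i\pi_i=\beta(\theta_1,\dots,\theta_{D-1}).$$

Wherever $\beta\ne0$, the first $D-1$ columns are independent at every $z\in\mathbb C$. For $\check N<D-1$, fix the extra parameters so that $\beta$ remains a nonzero polynomial. Reversing $\mathbf a$ and $f$ is a linear bijection of the parameter space, so $\bar{\boldsymbol\Phi}(0)$ also has full column rank generically. This proves C1.

If $\check N\ge D$, set all filters but the first $D$ to zero. Then (5) gives

$$\det\mathbf C(z_j)=\Delta(\cdot,z_j)\,\Delta(\cdot,1/z_j)\prod_{q\le D}\alpha_q\not\equiv0.$$

Each $\det\mathbf C(z_j)$ is therefore a nonzero polynomial in the filters, which proves part 2 of Theorem 3.

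## APPENDIX B
## GENERIC DIMENSION OF $\mathcal K$

As in [12], we prove a generic rank statement by a sparse specialization. Ours is indexed by the edges of a graph.

**Lemma 2.** *Consider a graph on $\{1,\dots,M\}$ with $m$ edges and no clique of $r\ge3$ vertices. Associate with each edge $\{a,b\}$ the sum $\mathbf e_a+\mathbf e_b$ of two coordinate vectors. The outer squares of these vectors are independent. The symmetric tensors of order $r$ whose slices lie in their span form a space of dimension at most $m$.*

*Proof.* Independence is seen on the off-diagonal entries. A symmetric tensor $\mathcal W$ defines a linear functional $\lambda$ on forms of degree $r$, by $\lambda(\xi_{i_1}\cdots\xi_{i_r})=\mathcal W_{i_1\dots i_r}$. The slice condition implies that $\lambda$ annihilates the multiples of every quadratic form which vanishes at all edge vectors. With $s=\sum_a\xi_a$, such forms include

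$$\xi_a\xi_b\quad(a\ne b\text{ nonadjacent}),\qquad\xi_a(2\xi_a-s)\quad(\text{all }a).$$

We compute modulo the ideal which they generate.

For a nonempty set $A$ of at most $r$ vertices, put $T_A=s^{r-|A|}\prod_{a\in A}\xi_a$. Since $\xi_a^2\equiv s\xi_a/2$, every monomial of degree $r$ is congruent to a scalar multiple of some $T_A$. For $|A|<r$, expanding one factor $s$ yields

$$\Big(1-\frac{|A|}2\Big)T_A\equiv\sum_{b\notin A}T_{A\cup\{b\}}.\tag{12}$$

If $|A|=r$, then $A$ is not a clique and $T_A\equiv0$. Downward induction with (12) gives $T_A\equiv0$ for all $|A|\ge3$. For $|A|=1$, (12) expresses $T_A$ through sets of size two. Among those, only edges can give nonzero terms. Hence $\lambda$ is determined by $m$ values. ∎

We apply the lemma to the vertices $(p,t)$, with $1\le p\le P$ and $0\le t\le Q$. An edge between times $t\le t'\le t+Q_a$ corresponds to an admissible filter $\mathbf a*f$, with $\hat f(z)=z^{\min(t,Q_f)}$.

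*Case $r=6$, $Q_a\ge1$.* Join all pairs of vertices at consecutive times. Add a balanced complete tripartite graph at time 0 and a balanced complete bipartite graph at time 1. A clique lies within two consecutive times, so it has at most five vertices. The number of edges is

$$P^2Q+\lfloor P^2/3\rfloor+\lfloor P^2/4\rfloor\ge D-1.$$

Equality holds for $P=2,3,4$. For $P\ge5$, the two integer parts add up to at least $7(P^2-1)/12\ge(P-1)(P+2)/2$, which gives the inequality.

*Case $r=4$, $Q_a\ge2$.* Join all pairs of vertices whose times differ by one or two. A clique has at most three vertices. There are $P^2(2Q-1)\ge P^2Q+P^2\ge D$ edges.

In either case, keep any $\check N\le D-1$ edges.

It remains to pass to generic filters. Consider the linear system, in unknown tensors $\mathcal Z_q$ of order $r-2$, which states that

$$\sum_{q=1}^{\check N}\mathbf h_q\otimes\mathbf h_q\otimes\mathcal Z_q$$

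is fully symmetric. Its coefficients are polynomials in the filter parameters. When the $\mathbf h_q\mathbf h_q^T$ are independent, its solutions correspond bijectively to the symmetric tensors with slices in their span.

For the edge filters, Lemma 2 bounds the nullity of this system by $\check N$. A minor which certifies this bound is a nonzero polynomial, so the bound holds generically. Generic filters also satisfy C1 and $m=\check N$, so that $\dim\mathcal K\ge\check N$. This proves C2.

## REFERENCES

[1] J. Thomas, Y. Deville, and S. Hosseini, "Differential fast fixed-point algorithms for underdetermined instantaneous and convolutive partial blind source separation," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[2] Y. Deville, M. Benali, and F. Abrard, "Differential source separation for underdetermined instantaneous or convolutive mixtures: Concept and algorithms," *Signal Process.*, vol. 84, 2004.

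[3] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, 1997.

[4] J. Voss, M. Belkin, and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA," in *Proc. NIPS*, 2015.

[5] N. Pfister, S. Weichwald, P. Bühlmann, and B. Schölkopf, "Robustifying independent component analysis by adjusting for group-wise stationary noise," *J. Mach. Learn. Res.*, vol. 20, 2019.

[6] P. Comon, "MA identification using fourth order cumulants," *Signal Process.*, vol. 26, 1992.

[7] L. Tong, "Identification of multichannel MA parameters using higher-order statistics," *Signal Process.*, vol. 53, 1996.

[8] J. Liang and Z. Ding, "Multiuser channel estimation from higher-order statistical matrix pencil," *EURASIP J. Adv. Signal Process.*, vol. 2002.

[9] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

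[10] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[11] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[12] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947.

[13] K. Abed-Meraim, P. Loubaton, and E. Moulines, "A subspace algorithm for certain blind identification problems," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[15] D. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. Springer, 2005, ch. 2.
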